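# The Query Complexity of Budgeted Deferral for Every Pool of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

A deferral system routes each input to one of $K$ experts, and training it requires finding out which experts are right on the training examples. Querying all of them is expensive, but it has not been known which pools of experts allow a smaller budget. We answer this question for every pool.

Describe a pool by the family $\mathcal F$ of sets that can occur as the set of right experts on an example. We prove that the minimax number of expert queries needed to come within $\epsilon$ of the best of $N$ routers is
$$\widetilde\Theta\left(\left(\frac{V}{\epsilon^2}+\frac{S}{\epsilon}\right)\log N\right).$$
Here $V$ is the VC dimension of $\mathcal F$. The *screening number* $S$ is the number of queries needed to shortlist the right experts on one example with constant accuracy. The guarantee is agnostic and concerns the deferral loss itself. Our algorithm uses $O(\log N/\epsilon^2)$ labeled examples, as it would if all queries were free. For an unknown pool, we give a version in which $V$ is replaced by the cross-entropy of the experts' joint errors under the best of a class of models. Finally, we show that learners limited to one query per example, or even to order $\sqrt K$, can be polynomially suboptimal.

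## 1. Introduction

A system with access to several experts, such as clinicians or language models, can send each input to the expert most likely to handle it well. Learning such a router is the problem of *learning to defer with multiple experts* (Verma et al., 2023; Mao et al., 2023). The usual training procedures run every expert on every training example. With $K$ experts and $N$ candidate routers, reaching excess loss $\epsilon$ then takes of order $K\log N/\epsilon^2$ expert queries.

DeSalvo et al. (2025) introduced *budgeted deferral*, in which labeled examples are free and expert queries are counted. Their algorithm queries at most one expert per example, and its excess surrogate loss after $T$ examples is $\widetilde O(K\sqrt{\log N/T})$. They bound its number of queries through a disagreement coefficient, a slope asymmetry and the optimal surrogate loss. They also argue that the problem differs from a contextual bandit.

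How much can be saved at best? If the experts can be right and wrong in arbitrary combinations, almost nothing can be saved in the worst case. Experts often succeed and fail for shared reasons, however, even when these reasons cannot be read from the input. A few answers on an example may then say much about the others. Which forms of dependence reduce the cost of training, by how much, and how should the queries be chosen? This paper answers these questions up to logarithmic factors.

**Contributions.** In Section 3, we present a budgeted deferral algorithm that works directly with the deferral loss. In Section 4, we describe its estimation subroutine and prove that it attains the full-information generalization rate. In Section 5, we prove our main result, matching upper and lower bounds on the number of queries for every pool (Theorem 9). We also show there that optimal learners may have to spread their queries very unevenly over the examples (Theorem 10). In Section 6, we treat pools whose structure is unknown (Theorem 11), more general costs and infinite router classes.

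**Novelty.** Active learning exploits the structure of the hypothesis class across examples. We instead treat each example as a small learning problem whose data points are the experts. Solving that problem to accuracy $\epsilon$ on every example would be too expensive, so we solve it to a random accuracy and correct by importance weighting. The lower bound must handle an arbitrary pool, including experts that no router uses but whose answers reveal the answers of others. We show that hardness of screening on a single example always yields a hard learning problem.

**Related Work.** The closest result is that of Erez et al. (2026), who proved the tight rate $\widetilde\Theta((m/\epsilon^2+K/\epsilon)\log N)$ for contextual bandits with $m$-sparse rewards. For binary rewards, this is the value of our formula on one particular pool. Their algorithms need only one query per example, which is impossible at the optimal rate for some other pools of VC dimension two. Hutton et al. (2026) study realizable multiclass learning with one subset query per example, and obtain bounds within a quadratic gap by repeatedly halving lists of labels. The decision-estimation coefficient (Foster et al., 2022) gives general variational bounds, which must be evaluated for each problem and each accuracy.

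Several queries per round have been studied for unrestricted losses (Seldin et al., 2014), for losses of small range (Thune and Seldin, 2018), and for costs given by a realizable regression model (Krishnamurthy et al., 2019). Saad et al. (2023) exploit covariances, and Tolochinsky et al. (2026) low-rank predictions, to identify a single best arm or model. To our knowledge, no earlier result determines the number of queries for an arbitrary family of cost vectors.

We use several known ideas. Our estimator is a form of randomized multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015). Our update combines EXP4 (Auer et al., 2002) with logarithmic smoothing (Sakhi et al., 2024). The first term of our lower bound adapts the hide-and-seek argument of Shamir (2014). The second draws on the ratio minimax method of Ben-David and Blais (2020) and the likelihood boosting of Bassilakis et al. (2020), both developed for computing Boolean functions.

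## 2. Expert deferral framework

There are $K\ge2$ experts. An example is a triple $(x,y,F)$ drawn from an unknown distribution $\mathcal D$. Here $x$ is the input, $y$ is the label, and the *pattern* $F\subseteq[K]$ is the set of experts that are right. The cost of expert $k$ is $c_k=1_{k\notin F}$.

A router $r$ maps inputs to $[K]$, and its deferral loss is $\mathcal E(r)=\mathbb P[r(x)\notin F]$. We are given a class $\mathcal R$ of at most $N$ routers, where $N\ge2$, and we write $\mathcal E^*=\min_{r\in\mathcal R}\mathcal E(r)$. For a distribution $\pi$ on $\mathcal R$, let $\mathcal E(\pi)=\sum_r\pi(r)\mathcal E(r)$.

A learner receives a finite i.i.d. sample of a size it chooses, and sees all the pairs $(x_t,y_t)$. A query $(t,k)$ reveals whether $k\in F_t$. Queries may be randomized, adaptive and made in any order. As in DeSalvo et al. (2025), the learner returns a router $\hat r\in\mathcal R$.

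A *pool* is a family $\mathcal F\subseteq2^{[K]}$ of possible patterns. A distribution $\mathcal D$ is *compatible* with $\mathcal F$ if $F\in\mathcal F$ almost surely. Nothing is assumed about how $F$ depends on $(x,y)$.

**Definition 1 (Query Complexity).** $Q^*(\mathcal F,N,\epsilon)$ is the infimum of the numbers $q$ with the following property. For every input space and every class of at most $N$ routers, some learner satisfies $\mathbb E[\mathcal E(\hat r)]\le\mathcal E^*+\epsilon$ and makes at most $q$ queries in expectation, under every compatible distribution.

A pool is *nontrivial* if $|\mathcal F|\ge2$ and $\mathcal F\ne\{\emptyset,[K]\}$. For a trivial pool, the cost differences between experts are known and no query is needed.

Throughout, *weights* $p$ are a probability distribution on $[K]$, and $\triangle$ is the symmetric difference. Logarithms are natural unless a base is shown. Tildes hide factors polylogarithmic in $K$ and $1/\epsilon$.

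## 3. Budgeted deferral algorithm

Algorithm 1 maintains a distribution over routers. On each input, this distribution induces weights on the experts. A subroutine, Estimate, queries some experts and returns an estimate $\hat z$ of the whole indicator vector $1_F$.

For $\epsilon,\delta\in(0,1]$, we set
$$J=\Big\lceil\log_2\frac{12}{\epsilon}\Big\rceil,\qquad \eta=2^{-J-1},\qquad T=\Big\lceil\frac{96}{\epsilon^2}\log\frac N{\delta^2}\Big\rceil .$$

> **Algorithm 1: Multilevel Budgeted Deferral**
>
> Let $\pi_1$ be uniform on $\mathcal R$. For $t=1,\dots,T$:
>
> 1. Receive $(x_t,y_t)$ and set $p_{t,k}=\pi_t(\{r:r(x_t)=k\})$.
> 2. Compute $\hat z_t=\text{Estimate}(p_t)$ on example $t$.
> 3. Set $\pi_{t+1}(r)\propto \pi_t(r)\big/\big(1-\eta\,\hat z_{t,r(x_t)}\big)$.
>
> Return $\bar\pi=\frac1T\sum_{t=1}^T\pi_t$ and a router $\hat r\sim\bar\pi$.

The two kinds of estimation error play different roles. An overrated expert gains weight and is then examined more closely. An underrated expert may never be examined again. The estimate must therefore be accurate on average under $p_t$, while its downward bias must be small for every expert.

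## 4. Estimation Strategy and Generalization Guarantees

The subroutine is built from increasingly accurate guesses of the pattern.

**Definition 2 (Ladder).** A *ladder* consists of $J$ randomized procedures, called rungs. Given weights $p$ and an example, rung $j$ makes at most $m_j$ queries and returns a set $A_j\subseteq[K]$. We require:

- **(L1)** $\mathbb E[p(A_j\triangle F)]\le2^{-j}$ for all $j$, whenever $p$ is a function of $x$. The expectation is over the example and the coins of the rung.
- **(L2)** For every $p$, almost every example and every $k\in F$, we have $\mathbb P[k\notin A_J]\le2^{-J}$ over the coins.

We set $A_0=\emptyset$, so that (L1) also holds for $j=0$.

> **Algorithm 2: Estimate$(p)$**
>
> Independently for $i=1,\dots,J$:
>
> 1. Select level $j\in[J]$ with probability $2^{-j}$. With the remaining probability, set $Y^i=0$.
> 2. If level $j$ is selected, run rungs $j$ and $j-1$ and set $Y^i=2^j(1_{A_j}-1_{A_{j-1}})$.
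>
> Return $\hat z=\frac1J\sum_iY^i$.

Expensive rungs are run rarely. Their importance weights are large, but they multiply a correction that vanishes on most experts.

**Lemma 3.** *For any ladder and any weights that are a function of $x$,*
$$|\hat z_k|\le2^J,\qquad \mathbb E[\hat z_k\mid x,y,F]=\mathbb P[k\in A_J\mid x,y,F],\qquad \mathbb E\sum_kp_k\hat z_k^2\le4 .$$
*The expected number of queries is at most $\frac32J\sum_{j=1}^J2^{-j}m_j$.*

**Theorem 4 (Generalization Bound).** *With any ladder, Algorithm 1 satisfies $\mathbb E[\mathcal E(\hat r)]\le\mathcal E^*+\epsilon$. Moreover, $\mathcal E(\bar\pi)\le\mathcal E^*+\epsilon$ with probability at least $1-\delta$.*

Both proofs are in Appendix A. The number $T$ of examples does not depend on $K$. It has the same order as the worst-case sample size of empirical risk minimization with all costs revealed.

## 5. Query Complexity

Two parameters of the pool determine the number of queries.

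**Definition 5 (VC Dimension of a Pool).** $V$ is the largest size of a set $B$ of experts such that every subset of $B$ equals $F\cap B$ for some $F\in\mathcal F$.

**Definition 6 (Screening Number).** A *screen* for weights $p$ is a randomized procedure that queries experts on one example and returns a shortlist $U\subseteq[K]$ such that, for every $F\in\mathcal F$,
$$\mathbb P[k\in U]\ge\tfrac34\quad\text{for each }k\in F,\qquad\qquad \mathbb E[p(U\setminus F)]\le\tfrac14 .$$
The *screening number* $S$ is the least integer such that every $p$ has a screen that always makes at most $S$ queries.

The screening number involves no router class, data distribution or target accuracy. It is controlled by a one-sided form of the star number (Hanneke and Yang, 2015; Hanneke, 2024). Let $\mathfrak s$ be the largest size of a set $B$ of experts such that each $k\in B$ satisfies $F\cap B=\{k\}$ for some $F\in\mathcal F$. Clearly $V\le\mathfrak s$.

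**Lemma 7.** *Every pool satisfies $S\le\min\{K,4\mathfrak s\}$. If $\mathcal F$ contains all singletons and $K\ge8$, then $S>K/8$.*

**Lemma 8.** *Every pool has a ladder, valid for all compatible distributions, with $m_j\le2^jV$ for $j<J$ and $m_J\le2^{J+2}V+12J(J+1)S$.*

These lemmas are proved in Appendix B. We can now state our main result.

**Theorem 9 (Query Complexity of Every Pool).** *There are universal constants $c,C>0$ such that, for every nontrivial pool $\mathcal F$, every $N\ge K$ and every $0<\epsilon\le1/80$,*
$$c\left(\frac V{\epsilon^2}+\frac S\epsilon\right)\frac{\log N}{\log K}\;\le\;Q^*(\mathcal F,N,\epsilon)\;\le\;C\left(\frac{V\log^2(1/\epsilon)}{\epsilon^2}+\frac{S\log^3(1/\epsilon)}{\epsilon}\right)\log N .$$
*Algorithm 1 attains the upper bound in one pass over $O(\log N/\epsilon^2)$ examples.*

The upper bound is proved in Appendix B and the lower bound in Appendix C. The lower bound allows any number of examples, queried in any order. Thus extra labeled data cannot reduce the minimax budget by more than logarithmic factors.

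The algorithm queries $\widetilde O(V+\epsilon S)$ experts per example on average. Since $S\le K$, the leading term always has the VC dimension of the pool in place of the number of experts.

**Examples.** The following table follows from Theorem 9 and Lemma 7. In its last two rows, expert $k$ has a known skill vector $\psi_k\in\mathbb R^m$, and each example has an arbitrary unobserved vector $u\in\mathbb R^m$.

| Pool | $V$ | $S$ | $Q^*/\log N$, up to logarithms |
|---|---|---|---|
| Unrestricted | $K$ | $\le K$ | $K/\epsilon^2$ |
| At most $m$ experts are right | $m$ | $\Theta(K)$ | $m/\epsilon^2+K/\epsilon$ |
| At most $m$ experts are wrong | $m$ | $\le4(m+1)$ | $m/\epsilon^2$ |
| All, none or exactly one is right | $2$ | $\Theta(K)$ | $1/\epsilon^2+K/\epsilon$ |
| $k$ is right iff $\langle\psi_k,u\rangle\ge0$ | $\le m$ | $\le K$ | at most $m/\epsilon^2+K/\epsilon$ |
| $k$ is right iff $\psi_{k,i}\ge u_i$ for some $i$ | $\le m$ | $\le4m$ | at most $m/\epsilon^2$ |

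For the last row, an expert that is the only right one in $B$ is the unique maximizer in $B$ of some skill, so $\mathfrak s\le m$.

Adding experts can make training cheaper. Suppose that exactly one of $2^b$ experts is right, so that $S=\Theta(2^b)$. Add $b$ experts whose correctness spells out the index of that expert in binary. Then $V,S\le b$, although $\mathfrak s\ge2^b$. Hence $\mathfrak s$ cannot replace $S$ in the lower bound.

**Uneven budgets.** Algorithm 1 occasionally queries many experts on one example. The next theorem shows that this is necessary.

**Theorem 10 (Cost of a Per-Example Cap).** *Let $N\ge K$ and $0<\epsilon\le1/80$. Both pools below have $V=2$.*

1. *Let $\mathcal F$ consist of $\emptyset$, $[K]$ and the singletons. For learners making at most one query per example, the query complexity is $\Omega\big(\frac{K\log N}{\epsilon^2\log K}\big)$.*
2. *Let the experts be the $K=n^2+n+1$ points of a projective plane of order $n$, and let $\mathcal F$ consist of $\emptyset$, the lines and the singletons. For learners making at most $n/2$ queries per example, the query complexity is $\Omega\big(\frac{\sqrt K\log N}{\epsilon^2\log K}\big)$.*

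The proof is in Appendix C.5. At $\epsilon=1/K$, these bounds are $\widetilde\Omega(K^3\log N)$ and $\widetilde\Omega(K^{5/2}\log N)$, whereas Algorithm 1 makes $\widetilde O(K^2\log N)$ queries in total. The first part is a formal separation between budgeted deferral and bandit feedback.

## 6. Unknown Pools and Extensions

In practice, the pool may be unknown and its structure only approximate. Let $\mathcal P$ be any finite class of models $P(F\mid x,y)$, none of which needs to be correct. Define
$$\ell_P=\min\{K,\,-\log_2P(F\mid x,y)\},\qquad H=\min_{P\in\mathcal P}\mathbb E[\ell_P].$$

**Theorem 11 (Entropy Bound).** *Let $\epsilon,\delta\in(0,1/2)$. There is a learner, which does not know $H$, with the following guarantees under every distribution $\mathcal D$. With probability at least $1-2\delta$, it returns $\bar\pi$ with $\mathcal E(\bar\pi)\le\mathcal E^*+\epsilon$. It uses $T+\lceil\epsilon^{-1}\log(|\mathcal P|/\delta)\rceil$ examples, and its expected number of queries is*
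$$O\left(\Big(\frac H{\epsilon^2}+\frac K\epsilon\Big)\log^2\frac1\epsilon\,\log\frac N\delta+\frac K\epsilon\log\frac{|\mathcal P|}\delta\right).$$

The proof is in Appendix D. A poor model class increases the number of queries but does not weaken the accuracy guarantee. All queries on an example can be issued in parallel.

The first term cannot be improved in general, up to logarithms. For $\log_2K\le m\le K$, let $\mathcal F$ contain the singletons and all subsets of $[m]$. The uniform model on $\mathcal F$ gives $H\le m+1$, while Theorem 9 gives the lower bound $\widetilde\Omega((m/\epsilon^2+K/\epsilon)\log N)$.

**Using the labels.** Models may condition on $y$, which is free during training. In the experiments of DeSalvo et al. (2025), there are $K$ classes, and expert $k$ is right on class $k$ and guesses uniformly otherwise. With independent guesses, the true model gives $H\le\log_2(eK)$.

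**Unknown skills.** Suppose that an expert is right exactly when each of its $m$ skills meets the example's requirement, and that all skills and requirements are unknown. Given the $m$ rankings of the experts, at most $(K+1)^m$ patterns are possible. Taking one uniform model per choice of rankings gives $H\le m\log_2(K+1)$ and $\log|\mathcal P|\le mK\log K$.

**Other costs and single-stage deferral.** The upper bounds hold for costs $c_k=\alpha_k1_{k\notin F}+\beta_k$, where $\alpha_k,\beta_k\ge0$ are known functions of $(x,y)$ with $\alpha_k+\beta_k\le1$. Replace $\hat z_k$ by $1-\alpha_k-\beta_k+\alpha_k\hat z_k$. This estimate is bounded by $2^J$ and has conditional mean in $[0,1]$. Its conditional bias and variance do not increase in magnitude, so Appendix A applies. This also covers single-stage deferral, where predicting a label is an action with $\alpha_k=0$ that never needs a query.

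**Infinite classes.** A class of Natarajan dimension $d$ has at most $(nK^2)^d$ restrictions to $n$ inputs (Natarajan, 1989). Its empirical losses therefore converge uniformly at rate $O(\sqrt{d\log(nK)/n})$. Running Algorithm 1 on the empirical distribution, with one router per restriction, gives the upper bound of Theorem 9 with $d\log(dK/\epsilon)$ in place of $\log N$. The classes in Appendix C have Natarajan dimension at most $d$ and require $\Omega(d(V/\epsilon^2+S/\epsilon))$ queries.

## 7. Conclusion

For every pool of experts, the VC dimension and the screening number determine the minimax cost of training a router, up to logarithmic factors. This cost is attained with the full-information number of labeled examples.

Our characterization is worst-case over router classes and distributions, and its lower bound concerns learners that return a member of the class. Refinements for a fixed class or a small optimal loss remain open, as do the exact logarithmic factors. Computational efficiency is also open in general: Algorithm 1 maintains $N$ weights, and the rungs for an arbitrary pool need not run in polynomial time.

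## References

- P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
- A. Bassilakis, A. Drucker, M. Göös, L. Hu, W. Ma, and L.-Y. Tan. The power of many samples in query complexity. arXiv:2002.10654, 2020.
- S. Ben-David and E. Blais. A new minimax theorem for randomized algorithms. arXiv:2002.10802, 2020.
- G. DeSalvo, C. Mohri, M. Mohri, and Y. Zhong. Budgeted multiple-expert deferral. arXiv:2510.26706, 2025.
- L. Erez, F. Chen, A. Cohen, T. Koren, Y. Mansour, S. Moran, and A. Rakhlin. The sample complexity of multiclass and sparse contextual bandits. arXiv:2605.29645, 2026.
- D. Foster, A. Rakhlin, A. Sekhari, and K. Sridharan. On the complexity of adversarial decision making. *NeurIPS*, 2022.
- M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.
- S. Hanneke. The star number and eluder dimension: Elementary observations about the dimensions of disagreement. *COLT*, 2024.
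- S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 2015.
- D. Haussler, N. Littlestone, and M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 1994.
- C. Hutton, A. Melrod, and H. Shao. PAC learning with query feedback. arXiv:2610.24332, 2026.
- A. Krishnamurthy, A. Agarwal, T.-K. Huang, H. Daumé III, and J. Langford. Active learning for cost-sensitive classification. *JMLR*, 2019.
- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- A. Mao, C. Mohri, M. Mohri, and Y. Zhong. Two-stage learning to defer with multiple experts. *NeurIPS*, 2023.
- B. Natarajan. On learning sets and functions. *Machine Learning*, 1989.
- C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.
- E. M. Saad, G. Blanchard, and N. Verzelen. Covariance adaptive best arm identification. arXiv:2306.02630, 2023.
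- O. Sakhi, I. Aouali, P. Alquier, and N. Chopin. Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. *NeurIPS*, 2024.
- Y. Seldin, P. Bartlett, K. Crammer, and Y. Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. *ICML*, 2014.
- O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*, 2014.
- T. Thune and Y. Seldin. Adaptation to easy data in prediction with limited advice. *NeurIPS*, 2018.
- E. Tolochinsky, Y. Tenzer, and Y. Romano. Valid best-model identification for LLM evaluation via low-rank factorization. arXiv:2605.10405, 2026.
- R. Verma, D. Barrejón, and E. Nalisnick. Learning to defer to multiple experts: Consistent surrogate losses, confidence calibration, and conformal ensembles. *AISTATS*, 2023.

## Appendix A. Proofs of the Generalization Guarantees

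### A.1 Proof of Lemma 3

The bound $|\hat z_k|\le2^J$ is immediate. Given the example, the $Y^i$ are i.i.d. copies of a vector $Y$ whose mean telescopes to $\mathbb E[1_{A_J}]$. This proves the second claim. It also gives $\mathbb E[\hat z_k^2]\le1+\mathbb E[Y_k^2]/J$, conditionally on the example.

Averaging over the example and using (L1),
$$\mathbb E\sum_kp_kY_k^2=\sum_{j=1}^J2^j\,\mathbb E[p(A_j\triangle A_{j-1})]\le\sum_{j=1}^J2^j(2^{-j}+2^{-j+1})=3J .$$
This proves the third claim. Finally, with $m_0=0$, each copy makes at most $\sum_j2^{-j}(m_j+m_{j-1})\le\frac32\sum_j2^{-j}m_j$ queries in expectation. ∎

### A.2 Proof of Theorem 4

Let $r^*$ be a best router, and put $v^*=1-\mathcal E^*$ and $v_t=1-\mathcal E(\pi_t)$. Write $\mathbb E_t$ for expectation given the rounds before $t$. Define
$$u_t=1-\eta\hat z_{t,r^*(x_t)},\qquad Z_t=\sum_k\frac{p_{t,k}}{1-\eta\hat z_{t,k}} .$$
Both are positive, since $|\eta\hat z_{t,k}|\le1/2$. By Lemma 3, (L2) and $2^{-J}=2\eta$,
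$$\mathbb E_t[u_t]\le1-\eta v^*+2\eta^2 .$$
For $a\le1/2$, we have $1/(1-a)\le1+a+2a^2$. Hence Lemma 3 and (L1) give
$$\mathbb E_t[Z_t]\le1+\eta\,\mathbb E_t[p_t(A_J)]+8\eta^2\le1+\eta v_t+10\eta^2 .$$
It follows that
$$M=\prod_{t=1}^Tu_te^{\eta v^*-2\eta^2}\qquad\text{and}\qquad M'=\prod_{t=1}^TZ_te^{-\eta v_t-10\eta^2}$$
each have expectation at most one. By the Cauchy–Schwarz inequality, $\mathbb E\sqrt{MM'}\le1$.

The update gives $\pi_{t+1}(r^*)=\pi_t(r^*)/(u_tZ_t)$, so $\prod_tu_tZ_t\ge1/N$. With $X=\mathcal E(\bar\pi)-\mathcal E^*=\frac1T\sum_t(v^*-v_t)$, we obtain
$$\mathbb E\exp\Big(\tfrac12\big(\eta TX-12\eta^2T-\log N\big)\Big)\le1 .$$
Jensen's inequality gives $\mathbb E[X]\le12\eta+\log N/(\eta T)$. Markov's inequality gives $X\le12\eta+\log(N/\delta^2)/(\eta T)$ with probability at least $1-\delta$. Since $\epsilon/48<\eta\le\epsilon/24$, both bounds are at most $\epsilon$. ∎

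## Appendix B. Proofs of the Upper Bounds

We use the one-inclusion theorem of Haussler et al. (1994). For a family $\mathcal F$ of VC dimension $V$, it provides a possibly randomized rule with the following property. For every $p$ and every $F\in\mathcal F$, given $m$ i.i.d. points from $p$ labeled by membership in $F$, the rule returns a set $G$ with $\mathbb E[p(G\triangle F)]\le V/(m+1)$.

Taking $m=\lfloor V/\gamma\rfloor$ gives a procedure $\text{Learn}(p,\gamma)$ that makes at most $V/\gamma$ queries and has expected error at most $\gamma$.

### B.1 Proof of Lemma 7

Querying every expert shows that $S\le K$.

Next, query $m=4\mathfrak s$ experts drawn i.i.d. from $p$. Let $U$ be the union of all patterns in $\mathcal F$ that contain no expert observed to be wrong. Then $F\subseteq U$.

To bound $\mathbb E[p(U\setminus F)]$, draw $k_1,\dots,k_{m+1}$ i.i.d. from $p$. Call $i$ *unresolved* if $k_i\notin F$ and $k_i$ lies in the shortlist built from the other $m$ draws. For an unresolved $i$, some pattern contains $k_i$ and no $k_l$ with $l\ne i$ unresolved. The unresolved experts are therefore distinct, and there are at most $\mathfrak s$ of them. By exchangeability, $\mathbb E[p(U\setminus F)]\le\mathfrak s/(m+1)\le1/4$.

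For the last claim, suppose that a screen for uniform $p$ makes at most $K/8$ queries. For fixed coins, let $U_0$ be its output when every answer is "wrong". For at least $7K/8$ values of $k$, its output on the pattern $\{k\}$ is also $U_0$. Averaging the first screening condition over $k$ gives $\mathbb E|U_0|/K\ge5/8$. The average of $\mathbb E[p(U\setminus\{k\})]$ is then at least $\frac78(\frac58-\frac1K)\ge\frac7{16}$, which contradicts the second condition. ∎

### B.2 Proof of Lemma 8

For $j<J$, let $A_j=\text{Learn}(p,2^{-j})$.

For the top rung, let $G=\text{Learn}(p,2^{-J-2})$ and $W_0=[K]\setminus G$. For $i=1,\dots,J+1$, define $W_i$ as follows.

- If $p(W_{i-1})=0$, set $W_i=W_{i-1}$.
- Otherwise, run a screen for $p(\cdot\mid W_{i-1})$ independently $12J$ times. Let $W_i$ consist of the members of $W_{i-1}$ that are shortlisted at least $6J$ times.

Return $A_J=G\cup W_{J+1}$. The number of queries is as stated.

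Fix $F\in\mathcal F$. By Hoeffding's inequality, a given $k\in F$ is dropped at a given step with probability at most $e^{-3J/2}\le4^{-J}$. Since $(J+1)4^{-J}\le2^{-J}$, condition (L2) holds.

By Markov's inequality, an expert survives a step with at most twice its probability of being shortlisted in one run. Conditionally on the earlier steps, therefore,
$$\mathbb E[p(W_i\setminus F)]\le\tfrac12p(W_{i-1})\le\tfrac12p(W_{i-1}\setminus F)+\tfrac12p(F\setminus G).$$
Iterating gives $\mathbb E[p(W_{J+1}\setminus F)]\le2^{-J-1}+2^{-J-2}$. Finally, $A_J\triangle F\subseteq(G\triangle F)\cup(W_{J+1}\setminus F)$, which proves (L1). ∎

### B.3 Proof of the upper bound in Theorem 9

By Lemmas 3 and 8 and $2^{-J}\le\epsilon/12$, the expected number of queries per example is at most
$$\tfrac32J\big((J+3)V+J(J+1)\epsilon S\big).$$
Apply Theorem 4 with $\delta=1$ and multiply by $T$. ∎

## Appendix C. Proofs of the Lower Bounds

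The label is constant in all our constructions and is omitted. A *tree* $\tau$ is a deterministic procedure that reads the input of one example and adaptively queries distinct experts on it. We write $|\tau|$ for its number of queries. Its *leaf* $E$ is the event specified by the input and the answers, and $P^\tau$ is the law of the leaf under $P$. We repeatedly use the standard bound
$$\mathrm{KL}(P_0^\tau\|P_\theta^\tau)\le\sum_E\frac{(P_0(E)-P_\theta(E))^2}{P_\theta(E)} .\tag{1}$$

### C.1 From one example to a learning problem

A *$(g,\iota)$-hard instance* consists of a finite input set $\mathcal X_0$, a class $\mathcal R_0$ of at most $K$ routers, a finitely supported random parameter $\theta$, and compatible distributions $P_0$ and $P_\theta$, such that:

- **(H1)** Each fixed $r\in\mathcal R_0$ has excess loss at least $g$ under $P_\theta$, with probability at least $1/2$ over $\theta$.
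- **(H2)** Every tree satisfies $\mathbb E_\theta\,\mathrm{KL}(P_0^\tau\|P_\theta^\tau)\le\iota\,\mathbb E_{P_0}|\tau|$.

Here $\mathbb E_\theta$ averages over the parameter. Let $\mathcal R_0^d$ be the class on $[d]\times\mathcal X_0$ that chooses a member of $\mathcal R_0$ separately for each first coordinate.

**Lemma 12.** *Suppose that a $(g,\iota)$-hard instance exists and that $\epsilon<g/8$. Any learner for $\mathcal R_0^d$ with expected excess loss at most $\epsilon$ under all compatible distributions makes more than $d/(64\iota)$ expected queries under one of them. For learners with a per-example cap, (H2) is needed only for trees that respect the cap.*

*Proof.* Suppose that a learner violates the claim. We first build a learner for $\mathcal R_0$ from it.

Choose $i\in[d]$ uniformly, and draw independent copies $\theta_l$ of the parameter for $l\ne i$. To produce an example, draw $l\in[d]$ uniformly. Use the next real example if $l=i$, and simulate one from $P_{\theta_l}$ otherwise. Run the given learner and return component $i$ of its router.

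When the real examples come from $P_\theta$ with $\theta$ random, the simulated problem is independent of $i$. The new learner thus has expected excess loss at most $\epsilon$ and makes at most $1/(64\iota)$ real queries in expectation. Stop it, with an arbitrary output, if it is about to exceed $1/(8\iota)$ real queries. By two applications of Markov's inequality, the stopped learner has excess loss at least $g$ with probability less than $1/4$.

Let $\mathbb P_0$ and $\mathbb P_\theta$ be the laws of the stopped learner's transcript, including its coins. For fixed coins, the samples that produce a given transcript form a product $\prod_tE_t$, where $E_t$ records the input and the answers on example $t$. Hence
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)=\sum_t\mathbb E_{\mathbb P_0}\log\frac{P_0(E_t)}{P_\theta(E_t)} .$$
Condition on the coins and on all examples other than $t$, including their patterns. The learner then acts on example $t$ as a tree whose leaf is $E_t$. Applying (H2) and summing over $t$ gives
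$$\mathbb E_\theta\,\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le\iota\cdot\frac1{8\iota}=\frac18 .$$
By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/4$.

Under $\mathbb P_0$, the output is independent of $\theta$. By (H1), its excess loss for $P_\theta$ is then at least $g$ with probability at least $1/2$. Under $\mathbb P_\theta$, this probability, averaged over $\theta$, is therefore at least $1/4$. This is a contradiction. ∎

### C.2 The VC dimension term

**Lemma 13.** *For $0<a\le1/2$, every nontrivial pool has an $(a/4,\,3a^2/V)$-hard instance.*

*Proof.* Let $V'=\max\{V,2\}$, and let $\theta$ be uniform on $[V']$. An example is generated from a sign vector $\sigma\in\{\pm1\}^{V'}$. This vector is uniform under $P_0$ and has relative density $1+a\sigma_\theta$ under $P_\theta$.

If $V\ge2$, take a single input and shattered experts $k_1,\dots,k_V$. Let the pattern be a fixed $F_\sigma\in\mathcal F$ that contains $k_i$ exactly when $\sigma_i=1$. The routers are the constants $k_i$. Each router other than $k_\theta$ has excess loss $a/2$.

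If $V=1$, nontriviality gives patterns $F_+,F_-$ such that $f=1_{F_+}-1_{F_-}$ is not constant. Choose experts $j,k$ with $f(j)-f(k)\ge1$. Let $x$ be uniform on $\{1,2\}$ and independent of $\sigma$, and let the pattern be $F_{\sigma_x}$. For $i\in\{1,2\}$, router $r_i$ sends input $i$ to $j$ and the other input to $k$. Under $P_\theta$, router $r_\theta$ beats the other router by $\frac a4(f(j)-f(k))\ge\frac a4$.

Thus (H1) holds in both cases. For (H2), put $b_i(E)=\mathbb E_{P_0}[\sigma_i\mid E]$, so that $P_\theta(E)=P_0(E)(1+ab_\theta(E))$. By (1), the divergence is at most $2a^2\,\mathbb E_{P_0}[b_\theta^2]$. Under $P_0$,
$$\sum_i\mathbb E[b_i^2]\le2\sum_iI(\sigma_i;E)\le2I(\sigma;E)\le2\,\mathrm{Ent}(E\mid x)\le2\log2\cdot\mathbb E|\tau| .$$
The first step is Pinsker's inequality. The second uses independence of the signs, and the third uses independence of $x$ and $\sigma$. The last holds because, given $x$, the answer strings form a binary prefix code. Averaging over $\theta$ gives the rate $4a^2\log2/V'\le3a^2/V$. ∎

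### C.3 The screening term

For weights $\rho$ and $p$, define
$$\Delta(\rho,p)=\sum_k\frac{(\rho_k-p_k)^2}{\rho_k+p_k},\qquad h(\rho,p)=\|\sqrt\rho-\sqrt p\|_2,$$
with $0/0=0$. Then $h^2\le\Delta\le2h^2$, the function $h^2$ is convex in $\rho$, and $h$ bounds the total variation distance.

The next lemma is the central step. It shows that, when screening is hard, a right expert can be hidden so that each query reveals only $O(1/S)$ information about it.

**Lemma 14.** *Let $0<\gamma\le1/16$, $V\ge1$ and $S\ge2^{17}V/\gamma$. There are weights $p$ and a distribution $\nu$ on pairs $(F,\theta)$, with $\theta\in F\in\mathcal F$ and $p(F)\le\gamma$, such that every tree making at least one query satisfies*
$$\mathbb E_\nu[\Delta(\rho_E,p)]\le2^{13}\,\mathbb E_\nu|\tau|/S .$$
*Here $\rho_E$ is the conditional law of $\theta$ given the leaf $E$.*

*Proof.* Put $\Lambda=S/256$. A *bet* for $p$ is a tree that makes at least one query and whose leaves are labeled by vectors $e\in[\frac12,\frac32]^K$ with $\langle p,e\rangle\le1$. Its *payoff* at a pair $(F,k)$ is
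$$1-\frac1{e_k}-\frac{|\tau|}\Lambda ,$$
where $e$ and $|\tau|$ are those obtained on pattern $F$. Let $I_p=\{(F,k):k\in F\in\mathcal F,\ p(F)\le\gamma\}$. Call $p$ *good* if some finite mixture of bets has nonnegative expected payoff at every pair in $I_p$.

*Step 1: some $p$ is not good.* Suppose that all weights are good. Given $p$, we construct a screen as follows.

1. Compute $G=\text{Learn}(p,2^{-16}\gamma)$ and give each $k\notin G$ a wealth $w_k=1$. Such an expert is *active* while $w_k<16$. Write $\mu=\sum_{k\text{ active}}p_kw_k$.
2. While $\mu\ge1/256$, set $\tilde p_k=p_kw_k/\mu$ for active $k$, and $\tilde p_k=0$ otherwise. Run the mixture that shows $\tilde p$ to be good, and multiply each active wealth $w_k$ by $e_k$.
3. If the loop ends within $64\Lambda$ queries, return $U=G\cup\{k\notin G:w_k\ge1/16\}$. Otherwise, interrupt it before it exceeds this budget and return $U=G\cup\{k\notin G:w_k\ge16\}$.

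The sum $\sum_{k\notin G}p_kw_k$ never increases. The experts with $w_k\ge16$ therefore have $p$-mass at most $1/16$. If the loop ends, the active experts with $w_k\ge1/16$ have $p$-mass at most $16\mu<1/16$. Thus $\mathbb E[p(U\setminus F)]\le2^{-16}\gamma+1/8\le1/4$.

Now fix $k\in F$. With probability at least $15/16$, we have $p(F\setminus G)\le2^{-12}\gamma$. Condition on such a $G$, and assume $k\notin G$, since otherwise $k\in U$. At every iteration,
$$\tilde p(F)\le16\cdot256\cdot p(F\setminus G)\le\gamma,$$
so $(F,k)\in I_{\tilde p}$. Since $\log e_k\ge1-1/e_k$, each iteration satisfies, given the past,
$$\mathbb E[1/e_k]\le1,\qquad\mathbb E[\log e_k]\ge\mathbb E|\tau|/\Lambda .$$

Consider the uninterrupted loop, stopped when it ends or when $k$ becomes inactive. We always have $w_k\le24$. Summing the second inequality over the first $n$ iterations of this stopped process, and letting $n\to\infty$, bounds its expected number of queries by $\Lambda\log24\le4\Lambda$. It therefore exceeds $64\Lambda$ queries with probability at most $1/16$.

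By the first inequality, $1/w_k$ is a nonnegative supermartingale starting at one. By the maximal inequality, $w_k$ ever falls below $1/16$ with probability at most $1/16$.

Outside the three bad events, $k\in U$. Hence $\mathbb P[k\in U]\ge13/16$, and we have built a screen for every $p$. It makes at most $2^{16}V/\gamma+64\Lambda\le3S/4$ queries, which contradicts the definition of $S$.

*Step 2: duality.* Fix a $p$ that is not good. Then $I_p$ is finite and nonempty. There are finitely many unlabeled trees, so the payoff vectors of bets form a compact subset of $\mathbb R^{I_p}$. Its convex hull is compact and disjoint from the nonnegative orthant. Strict separation gives a probability distribution $\nu$ on $I_p$ under which every bet has negative expected payoff.

*Step 3: choosing the labels.* Take any tree making at least one query. At a leaf of positive probability, write $\rho=\rho_E$ and $\Delta=\Delta(\rho,p)$, and set
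$$\phi_k=\frac{\rho_k-p_k}{\rho_k+p_k},\qquad e=1+\frac\phi8 .$$
Label all other leaves by the all-ones vector. We have $\langle\rho+p,\phi\rangle=0$ and $\langle\rho-p,\phi\rangle=\Delta$. Thus $\langle p,\phi\rangle=-\Delta/2\le0$, so these labels define a bet. Also $\langle\rho,\phi\rangle=\Delta/2$ and $\langle\rho,\phi^2\rangle\le\Delta$.

Using $1-\frac1{1+u}\ge u-2u^2$ for $u\ge-\frac12$, we obtain
$$\sum_k\rho_k\Big(1-\frac1{e_k}\Big)\ge\frac\Delta{16}-\frac\Delta{32}=\frac\Delta{32}.$$
The expected payoff is negative, so $\mathbb E_\nu[\Delta(\rho_E,p)]\le32\,\mathbb E_\nu|\tau|/\Lambda$, as claimed. ∎

**Lemma 15.** *Let $0<a\le1/2$. Every nontrivial pool with $S\ge2^{24}V/a$ has an $(a/2,\,2^{16}a/S)$-hard instance.*

*Proof.* Apply Lemma 14 with $\gamma=a/128$. Let $\bar\rho$ be the law of $\theta$ under $\nu$, and use it as the law of the parameter. Take a single input, let $P_0$ be the law of $F$ under $\nu$, and set
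$$P_\theta=(1-a)P_0+a\,\nu(F\in\cdot\mid\theta).$$
Note that $\mathbb E_\theta[P_\theta]=P_0$. The routers are the constants in $B=\{k:P_0[k\in F]\le16\gamma\}$.

We first check (H1). Since $\sum_kp_kP_0[k\in F]\le\gamma$, we have $p(B)\ge15/16$. By convexity and Lemma 14 applied to a one-query tree, $h^2(\bar\rho,p)\le2^{13}/S\le1/256$. Hence $\bar\rho(B)\ge7/8$.

When $\theta\in B$, the router $\theta$ is right with $P_\theta$-probability at least $a$. For a fixed $k\in B$, we have $\mathbb E_\theta\,P_\theta[k\in F]\le16\gamma=a/8$. So $P_\theta[k\in F]\ge a/2$ with probability at most $1/4$ over $\theta$. The excess loss of $k$ is therefore at least $a/2$ with probability at least $5/8$.

Condition (H2) is trivial for a tree with no queries. For any other tree, put $\lambda=\rho_E(\theta)/\bar\rho(\theta)$. By Bayes' rule, $P_\theta(E)=P_0(E)(1-a+a\lambda)$. Since $1-a+a\lambda\ge a(1+\lambda)$, inequality (1) gives
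$$\mathbb E_\theta\,\mathrm{KL}(P_0^\tau\|P_\theta^\tau)\le a\sum_EP_0(E)\sum_\theta\bar\rho(\theta)\frac{(\lambda-1)^2}{\lambda+1}=a\,\mathbb E[\Delta(\rho_E,\bar\rho)] .$$
By the triangle inequality for $h$, convexity and Lemma 14,
$$\mathbb E[\Delta(\rho_E,\bar\rho)]\le4\,\mathbb E[h^2(\rho_E,p)]+4h^2(\bar\rho,p)\le8\,\mathbb E[\Delta(\rho_E,p)]\le2^{16}\,\mathbb E|\tau|/S .$$
This proves (H2). ∎

### C.4 Proof of the lower bound in Theorem 9

Set $a=40\epsilon\le1/2$ and $d=\lfloor\log N/\log K\rfloor\ge\log N/(2\log K)$. Then $|\mathcal R_0^d|\le N$, and the gaps in Lemmas 13 and 15 both exceed $8\epsilon$.

Lemmas 12 and 13 give $Q^*=\Omega(dV/\epsilon^2)$. If $S\ge2^{24}V/a$, Lemmas 12 and 15 also give $Q^*=\Omega(dS/\epsilon)$. Otherwise $S/\epsilon=O(V/\epsilon^2)$, and the first bound suffices. ∎

### C.5 Proof of Theorem 10

Both pools shatter a pair of experts. Neither shatters a triple: if some pattern contains all three experts, then no pattern contains exactly two of them.

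Take a single input, all $K$ constant routers, a uniform $\theta\in[K]$ and $a=10\epsilon\le1/8$. Under $P_0$, the pattern is empty with probability $1/2$. Otherwise, it is $[K]$ in part 1 and a uniformly random line in part 2. The distribution $P_\theta$ moves mass $a$ from $\emptyset$ to $\{\theta\}$. All experts are equally accurate under $P_0$, so (H1) holds with $g=a$.

*Part 1.* For a tree that queries only $k$, the two laws differ only if $\theta=k$. In that case, (1) bounds the divergence by $6a^2$. Thus (H2) holds with $\iota=6a^2/K$.

*Part 2.* Let $B_0$ be the set of experts that the tree queries on the empty pattern. Then $|B_0|\le2\,\mathbb E_{P_0}|\tau|$. If $\theta\notin B_0$, the patterns $\emptyset$ and $\{\theta\}$ reach the same leaf, and the two laws coincide.

If $\theta\in B_0$, mass $a$ moves from the leaf of $\emptyset$ to the leaf of $\{\theta\}$. There are $n+1$ lines through $\theta$, and each other queried point lies on exactly one of them. So at least $n/2$ lines reach the leaf of $\{\theta\}$, which has $P_0$-probability at least $n/(4K)$. By (1), the divergence is at most $a^2(4K/n+4)\le8a^2K/n$. Averaging over $\theta$ gives (H2) with $\iota=16a^2/n$.

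Both claims now follow from Lemma 12 with $d=\lfloor\log N/\log K\rfloor$. ∎

## Appendix D. Proof of Theorem 11

*Selecting a model.* Query all experts on $n=\lceil\epsilon^{-1}\log(|\mathcal P|/\delta)\rceil$ examples. Let $\hat\ell_P$ be the empirical mean of $\ell_P$, let $\hat P$ minimize it, and set $\hat H=2\hat\ell_{\hat P}+2K\epsilon$. Then $\mathbb E[\hat H]\le2H+2K\epsilon$.

Since $e^{-u}\le1-u/2$ on $[0,1]$, we have $\mathbb E[e^{-\ell_P/K}]\le e^{-\mathbb E[\ell_P]/(2K)}$. Markov's inequality and a union bound show that, with probability at least $1-\delta$,
$$\mathbb E[\ell_P]\le2\hat\ell_P+\frac{2K}n\log\frac{|\mathcal P|}\delta\qquad\text{for all }P\in\mathcal P .$$
On this event, the mean of $\ell_{\hat P}$ on a fresh example is at most $\hat H$.

*Building a ladder.* We use a weighted form of the halving algorithm (Littlestone, 1988). On a given example, draw experts $k_1,k_2,\dots$ i.i.d. from $p$. Let $G_i$ agree with $F$ on $k_1,\dots,k_i$. Any other expert belongs to $G_i$ if its conditional probability of being right, under $\hat P(\cdot\mid x,y)$ given these answers, is at least $1/2$. If the answers have probability zero, decide those other experts arbitrarily.

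Each mistake $k_{i+1}\in G_i\triangle F$ at least halves the model probability of the observed answers. This probability never falls below $\hat P(F\mid x,y)$. Also, each expert causes at most one mistake. There are thus at most $\ell_{\hat P}$ mistakes, and for every $m$,
$$\sum_{i=0}^m\mathbb E[p(G_i\triangle F)\mid x,y,F]\le\ell_{\hat P}.$$

For $j<J$, let $m_j=\lfloor2^j\hat H\rfloor$, and let $A_j=G_i$ for a uniformly random $i\in\{0,\dots,m_j\}$. Let the top rung query all experts and return $A_J=F$. On the event above, $\mathbb E[p(A_j\triangle F)]\le\hat H/(m_j+1)\le2^{-j}$ for $j<J$, so these rungs form a ladder.

*Conclusion.* Run Algorithm 1 with these rungs on $T$ fresh examples. Theorem 4 and a union bound give the accuracy guarantee. The query count in Lemma 3 does not use (L1) or (L2). The expected total number of queries is therefore at most
$$Kn+\tfrac32JT\big(J\,\mathbb E[\hat H]+2^{-J}K\big),$$
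which has the stated order. ∎
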